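\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\def\X{{\cal X}}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\Risk{{\cal R}}
\def\Ball{{\cal B}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On private binary classification in metric spaces without public prototypes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The locally private {\sc Proto-NN} classifier of Gy\"orfi, Kroll and Walk works in every separable metric space, but it requires that $k$ predictors, the prototypes, be published without protection.
We determine what is lost if fewer prototypes, or none, are published.
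We assume the generalized Lipschitz condition with exponent $1/d$ on the whole space, a margin condition with exponent $0<\gamma\le d-1$ under which the regression function is almost surely non-zero, and that the predictor has density at most $B$ with respect to a known distribution.
For a privacy level $\alpha\le1$, $B\ge e^4$, and $\log(Bn)$ at most a small power of $n\alpha^2$, the minimax excess error probability of non-interactive procedures in the worst metric space is
\[
\Big(\frac1{n\alpha^2}\Big)^{\frac{1+\gamma}{2d+2}}
+\min\Big\{(k+1)^{-\frac{1+\gamma}{d}},\Big(\frac{\log^2B}{n\alpha^2}\Big)^{\frac{1+\gamma}{2d+2}}\Big\},
\]
up to a factor $O(\log^2n)$.
The lower bound holds already on the unit interval.
The upper bound uses a random tree of partitions which exists in every metric space and does not depend on the unknown distribution.
If the Lipschitz condition is assumed on the support only, an example shows that the price of having no prototypes grows at least like $B^{1/4}$ instead of $\log^2B$.
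\end{abstract}

\section{Introduction}

Let $X$ be a random element of a separable metric space $(\X,\rho)$ with distribution $\mu$, and let $Y\in\{\pm1\}$ be its label.
Write $m(x)=\EXP[Y\mid X=x]$ for the regression function and $L(g)=\PROB\{g(X)\ne Y\}$ for the error probability of a decision $g$.
The Bayes decision $g^*=\sign m$, with $\sign 0=1$, has the least error probability $L^*$, and
\begin{equation}\label{excess}
L(g)-L^*=\int\IND_{\{g(x)\ne g^*(x)\}}|m(x)|\,\mu(dx).
\end{equation}
Under local differential privacy (LDP), independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$ stay with $n$ data holders, each of whom releases a randomised report.

In $\R^d$ a natural report is a noisy histogram on a grid of cubes.
With it, Berrett and Butucea \cite{BeBu19} attained the minimax rate for H\"older regression functions under the strong density assumption.
For Lipschitz functions, margin exponent $\gamma$ and privacy level $\alpha$, this rate is $(n\alpha^2)^{-(1+\gamma)/(2d+2)}$.
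Cs\'aji et al.\ \cite{CsGyTaWa24} weakened the density assumption, and Ma and Yang \cite{MaYa24} added labelled public data, both in the Euclidean case.
A general metric space has no cubes.
Gy\"orfi, Kroll and Walk \cite{GKW} therefore use the Voronoi cells of $k$ further copies of $X$, called prototypes, as in the {\sc Proto-NN} rule of Gy\"orfi and Weiss \cite{GyWe21}.
Under a generalized Lipschitz condition with modulus $h$ and a margin condition, their Theorem~3 bounds the excess error probability by
\begin{equation}\label{GKWbound}
O\big(h(1/k)^{1+\gamma}\big)+O\big(k/\sqrt{n\alpha^2}\big).
\end{equation}
The prototypes are raw data, so $k$ individuals have to disclose their predictors.

This paper asks how far the number of prototypes can be reduced when $h$ is a power function.
The answer depends on how much is known about $\mu$.
We suppose only that $\mu\le B\pi$ for a known distribution $\pi$, where $B$ may be very large.
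For instance, if predictors are strings of $b$ bits with an arbitrary metric, then every $\mu$ qualifies with $B=2^b$.
One could draw artificial prototypes from $\pi$, but it may take $kB$ of them to replace $k$ genuine ones, and then \eqref{GKWbound} is void unless $n\alpha^2$ exceeds $B^2$.

We show that the correct price is $\log^2B$.
In Section~\ref{s:lower} we prove a lower bound on $[0,1]$ for all non-interactive procedures and all $k$ (Theorem~\ref{t:lower}).
In Section~\ref{s:upper} we construct a substitute for dyadic cubes in an arbitrary metric space (Theorem~\ref{t:tree}).
It leads to upper bounds (Theorem~\ref{t:upper}) which match the lower bound up to a power of $\log n$, provided that $m(X)\neq0$ almost surely and $\log(Bn)$ is at most a small power of $n\alpha^2$.
In this sense no metric space is harder than the unit interval.
For fixed $\alpha$ and $B$ polynomial in $n$, the resulting rate without any prototype is polynomially faster than the best rate given by \eqref{GKWbound}.
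The construction relies on the fact that the Lipschitz condition of \cite{GKW} is imposed at all points of $\X$, and Theorem~\ref{t:support} shows that this is essential.
The proofs are in Section~\ref{s:proofs}.

\section{A lower bound for privatised data}\label{s:lower}

Fix real numbers $d>1$, $0<\gamma\le d-1$, $c_0\ge4$ and $c^*\ge5$.
The positive constants $c,C$ depend on these four numbers only.
Throughout, $n\ge3$, $0<\alpha\le1$, and
\[
\beta=\frac{1+\gamma}{2d+2}.
\]
Let $U(x,z)=\{y\in\X:\rho(x,y)<\rho(x,z)\}$.
The \emph{generalized Lipschitz condition} requires a Borel version $m\colon\X\to[-1,1]$ with
\begin{equation}\label{Lip}
|m(x)-m(z)|\le c_0\,\mu(U(x,z))^{1/d}\qquad\text{for all }x,z\in\X.
\end{equation}
Conditions of this type go back to \cite{ChDa14,DoGyWa18,GyWe21}.
In \cite{GKW} the ball is closed and each $\rho(x,X)$ is assumed to have a continuous distribution function.
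Under that assumption, \eqref{Lip} is their condition with $h(s)=c_0s^{1/d}$, and $\gamma\le d-1$ is their requirement that $h^{1+\gamma}$ be concave.
We use the \emph{margin condition} in the form of \cite{GyWe21},
\begin{equation}\label{margin}
\mu\{|m|\le t\}\le c^*t^\gamma,\qquad 0<t\le1.
\end{equation}
It is the condition of \cite{GKW} together with $\mu\{m=0\}=0$.
Finally, for a Borel probability measure $\pi$ on $\X$ and $B\ge1$, we assume
\begin{equation}\label{dom}
\mu\le B\pi.
\end{equation}

A \emph{procedure} may depend on $(\X,\rho)$, $\pi$, $B$ and the constants above.
It has access to $k\ge0$ prototypes, which are independent copies of $X$, and to public randomness, all independent of each other and of the sample.
The $i$-th data holder draws a report $Z_i$, in a standard Borel space, from a kernel $Q_i(\cdot\mid X_i,Y_i)$ which is $\alpha$-LDP:
\[
Q_i(A\mid x,y)\le e^\alpha Q_i(A\mid x',y')\qquad\text{for all }A,x,y,x',y'.
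\]
The procedure is \emph{non-interactive} if $Q_i$ is determined by the prototypes and the public randomness.
It is \emph{sequentially interactive} if $Q_i$ may also depend on $Z_1,\dots,Z_{i-1}$.
Its output $g_n$ is computed from the reports and the public information.
Let
\[
\Risk_{n,k}(\X,\pi,B)=\inf\sup\big(\EXP\{L(g_n)\}-L^*\big),
\]
with the infimum over non-interactive procedures and the supremum over distributions satisfying \eqref{Lip}--\eqref{dom}.
Put
\[
\Psi_{n,k}(B)=\Big(\frac1{n\alpha^2}\Big)^{\beta}
+\min\Big\{(k+1)^{-\frac{1+\gamma}d},\Big(\frac{\log^2B}{n\alpha^2}\Big)^{\beta}\Big\}.
\]

A squared logarithm of the domain size is known to be necessary for non-interactive LDP estimation of distribution functions, see Edmonds, Nikolov and Ullman \cite{EdNiUl20}, and of quantiles, see Aamand et al.\ \cite{Aa25}.
It reflects the logarithmic margin complexity of thresholds \cite{Fo03}; for the link between margin complexity and private learning see Daniely and Feldman \cite{DaFe19}.
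The next theorem brings this effect into the usual hypercube construction \cite{AuTs05,BeBu19}, by averaging divergences as in \cite{DuJoWa18,EdNiUl20}.

\begin{theorem}\label{t:lower}
Let $\pi$ be the Lebesgue measure on $[0,1]$, $B\ge e^4$ and $n\alpha^2\ge1$. Then, for every $k\ge0$,
\[
\Risk_{n,k}([0,1],\pi,B)\ge c\,\Psi_{n,k}(B).
\]
\end{theorem}

\noindent
{\sc Remark 1.}
All distributions in Theorem~\ref{t:lower} satisfy the assumptions of \cite[Theorem~3]{GKW}.
Letting $B\to\infty$ shows that, under those assumptions alone, no non-interactive procedure improves the term $h(1/k)^{1+\gamma}$ in \eqref{GKWbound}.
Some restriction like \eqref{dom} is therefore needed for a uniform rate without prototypes.

\section{Classification without prototypes}\label{s:upper}

Condition \eqref{Lip} measures smoothness by the unknown $\mu$, and the balls of a metric space can form an arbitrarily complex family.
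Nevertheless, all functions satisfying \eqref{Lip} for \emph{some} measure share one hierarchical structure.

Let $\lambda$ be a finite Borel measure on $\X$, with total mass $\|\lambda\|$.
A Borel function $f\colon\X\to\R$ is \emph{controlled by $\lambda$} if
\[
|f(x)-f(z)|^d\le\lambda(U(x,z))\qquad\text{for all }x,z\in\X.
\]
By a \emph{tree} we mean a finite rooted tree in which every node $v$ carries a point of $\X$, its \emph{site}.
We write $f(v)$ for the value of $f$ at this site.
The tree is \emph{over} a finite set $V\subset\X$ if all sites are in $V$ and each point of $V$ is the site of exactly one leaf.
A set $\Gamma$ of non-root nodes is a \emph{cut set} for $f$ if
\[
|f(v')-f(v)|\le1
\]
whenever $v$ is an ancestor of $v'$ and the path from $v'$ to $v$, with $v$ excluded, avoids $\Gamma$.
Let $\cut_T(f)$ be the least size of a cut set for $f$ in the tree $T$.

\begin{theorem}\label{t:tree}
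Let $N\ge2$, and let $V\subset\X$ have between $1$ and $N$ points.
There is a random tree $T$ over $V$, of height at most $C\log N$, such that
\[
\EXP\{\cut_T(f)\}\le C\|\lambda\|\log N
\]
for every finite measure $\lambda$ and every $f$ controlled by $\lambda$.
Here $C$ depends on $d$ only.
\end{theorem}

The statement resembles the spanning trees with low crossing number of Chazelle and Welzl \cite{ChWe89}, but it has no assumption on a dimension of any kind.
The proof obtains a random tree by minimax duality, as in \cite{AlKaPeWe95}, and uses a variant of region growing \cite{AwPe90}.

Our mechanism releases the noisy histograms of \cite{BeBu19,GKW} on the levels of this tree, in the manner of the hierarchical mechanism of \cite{CoKuSr19}.
Half of the reports serve to find the nodes of large $\mu$-measure.
The sites of these nodes take over the role of the prototypes, and the other half of the reports selects a classifier.

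\begin{theorem}\label{t:upper}
Let $\X$ be any separable metric space, let $\pi$ and $B\ge1$ be arbitrary, and put $\ell=\log(Bn)$.
\begin{enumerate}
\item[(a)] If $\ell^{2d+4}\log^2n\le n\alpha^2$, then
\[
\Risk_{n,0}(\X,\pi,B)\le C\Big(\frac{\ell^2\log^2n}{n\alpha^2}\Big)^\beta.
\]
\item[(b)] Assume \eqref{Lip} and \eqref{dom}, and replace \eqref{margin} by the weaker condition $\mu\{0<|m|\le t\}\le c^*t^\gamma$ of \cite{GKW}.
A non-interactive procedure without prototypes satisfies, for all $\ell^d\le j\le n$,
\[
\EXP\{L(g_n)\}-L^*\le Cj^{-\frac{1+\gamma}d}+C\,\frac{j\,\ell\log n}{\sqrt{n\alpha^2}}.
\]
\item[(c)] If $\ell^{4d+4}\le n\alpha^2$, then a sequentially interactive procedure with two rounds and no prototypes satisfies, under \eqref{Lip}--\eqref{dom},
\[
\EXP\{L(g_n)\}-L^*\le C\Big(\frac{\log^4n}{n\alpha^2}\Big)^\beta.
\]
\item[(d)] For $k\ge1$,
\[
\Risk_{n,k}(\X,\pi,B)\le C\Big(\frac{\log^4n}{n\alpha^2}\Big)^\beta+Ck^{-\frac{1+\gamma}d}.
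\]
\end{enumerate}
\end{theorem}

Since $\beta<1/2$, and $\ell\le2\log B\log n$ for $B\ge e^4$, Theorem~\ref{t:lower} and parts (a) and (d) give the result announced in the abstract.

\begin{cor}\label{c:main}
If $B\ge e^4$ and $\log^{2d+4}(Bn)\log^2n\le n\alpha^2$, then for every $k\ge0$,
\[
c\,\Psi_{n,k}(B)\le\sup_{\X,\pi}\Risk_{n,k}(\X,\pi,B)\le C\,\Psi_{n,k}(B)\log^2n.
\]
\end{cor}

\noindent
{\sc Remark 2.}
The corollary allows $\log B$ to be a power of $n$, so it identifies the exponent $2$ of $\log B$.
In its range, and up to logarithmic factors in $n$, prototypes do not improve the worst-case rate until their number reaches $(n\alpha^2/\log^2B)^{d/(2d+2)}$, and they stop improving it at $(n\alpha^2)^{d/(2d+2)}$.
In the smaller range of part (c), a second round of reports is as good as any number of prototypes, again up to such factors.
Part (b) recovers \eqref{GKWbound} without prototypes, at the cost of a factor $\ell\log n$ in the second term.\\

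\noindent
{\sc Remark 3.}
The general upper bound for non-interactive private learning of a finite class \cite{EdNiUl20,EdNiPi22} contains the logarithm of the size of the class.
For thresholds on $B$ points it gives $\log^3B$.
The first half of the reports is used to avoid such a loss.
We do not know whether the restriction on $B$ and the factor $\log^2n$ in Corollary~\ref{c:main} can be removed, and we make no claim about computational efficiency.\\

For {\sc Proto-NN} it is immaterial whether \eqref{Lip} holds on $\X$ or only on the support of $\mu$, because the prototypes lie in the support.
Without prototypes the difference is exponential.
The following example uses the lines behind Wenger's graphs \cite{We91}.
Lines over finite fields appear in a related lower bound for statistical queries due to Feldman \cite{Fe17}.

\begin{theorem}\label{t:support}
Let $p\ge11$ be prime and $B=p^4$.
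There are a compact metric space $\X$ and a distribution $\pi$ with the following property.
If $n\alpha^2\le B^{1/4}/1500$, then every sequentially interactive procedure without prototypes has
\[
\EXP\{L(g_n)\}-L^*\ge1/4
\]
for some distribution which satisfies \eqref{margin} and \eqref{dom}, satisfies \eqref{Lip} for all $x,z$ in the support of $\mu$, and gives each $\rho(x,X)$ a continuous distribution function.
\end{theorem}

\section{Proofs}\label{s:proofs}

In both lower bounds we use that an $\alpha$-LDP kernel $Q$ has a jointly measurable density $\varphi(z\mid x,y)\in[e^{-\alpha},e^\alpha]$ with respect to $Q^0=Q(\cdot\mid x_0,y_0)$, for any fixed $(x_0,y_0)$.
If two distributions of $(X,Y)$ give a report the densities $\varphi_1$ and $\varphi_2$, then bounding the Kullback--Leibler divergence by the $\chi^2$-divergence yields
\begin{equation}\label{KL}
\mathrm{KL}(\varphi_1,\varphi_2)\le e\int(\varphi_1-\varphi_2)^2\,dQ^0.
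\end{equation}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
Let $0<t<1$, and put $w=t^d$, $M=\lfloor t^{\gamma-d}\rfloor$ and $\Lambda=\log B$.
Then $t^\gamma/2\le Mw\le t^\gamma$.

\emph{The distributions.}
Divide $[0,1/2]$ into consecutive intervals $I_1,\dots,I_M$ of equal length.
Let $\theta_j$ be uniform on the middle half of $I_j$ and let $\sigma_j$ be a uniform sign, all independent.
With $r_1=1/(8M)$ and $r_0=r_1/B$, let $\mu$ have the density
\[
\frac{w}{2\Lambda|x-\theta_j|}\,\IND_{\{r_0\le|x-\theta_j|\le r_1\}},\qquad x\in I_j,
\]
and the density $2(1-Mw)$ on $[1/2,1]$.
Then $\mu(I_j)=w$, and the density is at most $\max\{4MwB/\Lambda,2\}\le B$.

Define $\phi$ on $[0,1]$ by letting $|\phi(y)|^d$ be the distance from $y$ to the set $\{0,w/2,w,\dots,Mw\}$.
Its sign is $-\sigma_j$ on the left half of $[(j-1)w,jw]$, $\sigma_j$ on the right half, and $+1$ beyond $Mw$.
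Clearly $|\phi(y)-\phi(y')|\le2|y-y'|^{1/d}$.
Set $m(x)=\phi(\mu([0,x]))$.
Since $U(x,z)$ contains the open interval between $x$ and $z$, \eqref{Lip} holds.
Since $\mu([0,X])$ is uniform,
\[
\mu\{|m|\le s\}\le\min\{Mw,4Ms^d\}+s^d\le5s^\gamma,\qquad 0<s\le1,
\]
as one sees by treating $s\ge t$ and $s<t$ separately.
So \eqref{margin} holds.

\emph{A Fourier bound.}
On $I_j$ we have $m(x)\mu(dx)=\sigma_j\kappa(x-\theta_j)\,dx$, where
\[
\kappa(u)=\frac{wt}{2\Lambda u}\,b\Big(\frac{\log(|u|/r_0)}{\Lambda}\Big),
\qquad
b(v)=\Big(\frac{\min\{v,1-v\}_+}{2}\Big)^{1/d}.
\]
Thus $\|\kappa\|_1=wt\int_0^1b(v)\,dv\in[wt/8,wt]$.
The function $b$ takes values in $[0,1]$ and its upper level sets are intervals.
The integral of $\sin(\xi u)/u$ over any interval in $(0,\infty)$ has absolute value at most $2$.
As $\kappa$ is odd, it follows that $|\int\kappa(u)e^{-i\xi u}du|\le2wt/\Lambda$ for all $\xi$.
The density of $\theta_j$ is at most $2/|I_j|$, so Plancherel's theorem gives, for bounded $f$,
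\begin{equation}\label{plancherel}
\EXP\Big\{\Big(\int_{I_j}\kappa(x-\theta_j)f(x)\,dx\Big)^2\Big\}\le8\Big(\frac{wt}\Lambda\Big)^2\|f\|_\infty^2.
\end{equation}

\emph{Testing $\sigma_j$.}
Choose
\[
t=\min\Big\{(2k+2)^{-1/d},\Big(\frac{\Lambda}{20\sqrt{n\alpha^2}}\Big)^{1/(d+1)}\Big\}.
\]
With probability at least $1-kw\ge1/2$, no prototype falls in $I_j$.
On this event, condition on the prototypes, the public randomness and all $(\theta_l,\sigma_l)$ with $l\ne j$.
The kernels $Q_i$ are now fixed.
The pair $(\theta_j,\sigma_j)$ keeps its prior distribution, because $\mu$ outside $I_j$ does not depend on it.
Given $\theta_j$, the reports are independent under either value of $\sigma_j$, and the two densities of $Z_i$ differ by
\[
\int_{I_j}\kappa(x-\theta_j)\big(\varphi_i(z\mid x,1)-\varphi_i(z\mid x,-1)\big)\,dx.
\]
The last bracket is bounded by $e^\alpha-e^{-\alpha}\le3\alpha$.
By \eqref{KL} and \eqref{plancherel}, the divergence between the two laws of $(Z_1,\dots,Z_n)$, averaged over $\theta_j$, is at most $200n\alpha^2(wt/\Lambda)^2$.
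By Pinsker's inequality, their total variation distance is on average at most $10\sqrt{n\alpha^2}\,t^{d+1}/\Lambda\le1/2$.

The two Bayes decisions are opposite $\mu$-almost everywhere on $I_j$.
Hence the conditional expectation of the part of \eqref{excess} over $I_j$ is at least $\|\kappa\|_1/4$.
Summing over $j$, the prior average of the excess error probability is at least
\[
M\cdot\frac12\cdot\frac{wt}{32}\ge\frac{t^{1+\gamma}}{128}.
\]
This gives the second term of $\Psi_{n,k}(B)$.

For the first term, take $t=(20\sqrt{n\alpha^2})^{-1/(d+1)}$ and condition also on $\theta_j$, wherever the prototypes fall.
The sign $\sigma_j$ is still uniform, and the two densities of $Z_i$ differ by at most $3\alpha\|\kappa\|_1\le3\alpha wt$.
The same computation therefore applies with $1$ in place of $\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{t:tree}}\label{s:tree}

We start with two observations.
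First, for a probability measure $\omega$, a point $x$ and $0\le u\le1$,
\begin{equation}\label{quantile}
\omega\{z:\omega(U(x,z))\le u\}\ge u.
\end{equation}
Indeed, this set is the closed ball around $x$ whose radius, possibly infinite, is the largest $r$ with $\omega\{y:\rho(x,y)<r\}\le u$.

Second, consider a real payoff which depends on a strategy from a finite set and on a pair $(f,\lambda)$.
Suppose that for every finitely supported prior on the pairs some strategy has average payoff at most $A$.
Then one random strategy has expected payoff at most $A$ for every pair.
This follows from von Neumann's minimax theorem and compactness of the simplex.

We apply this to payoffs divided by $\|\lambda\|$, where $f$ is controlled by $\lambda$.
The case $\lambda=0$ can be ignored, as $f$ is then constant.
For a prior with weights $p_\iota$ on pairs $(f_\iota,\lambda_\iota)$, write
\[
\langle\Phi\rangle=\sum_\iota p_\iota\frac{\Phi(f_\iota,\lambda_\iota)}{\|\lambda_\iota\|},
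\qquad\omega=\langle\lambda\rangle,
\qquad\Delta(x,z)=\big\langle|f(x)-f(z)|^d\big\rangle^{1/d}.
\]
Then $\omega$ is a probability measure and $\Delta$ is a pseudometric with $\Delta(x,z)^d\le\omega(U(x,z))\le1$.
Let $\Ball(x,r)$ be the closed $\Delta$-ball.
By \eqref{quantile},
\begin{equation}\label{volume}
\omega(\Ball(x,\delta))\ge\delta^d,\qquad x\in\X,\quad0<\delta\le1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:tree}]
Let $J$ be the least integer with $3^{dJ}\ge N$, and put $\delta_j=3^{j-J}$.
There are finitely many trees over $V$ of height at most $J+2$.
It thus suffices to fix a prior and to find one such tree with $\langle\cut_T(f)\rangle\le C(J+2)$.
Distances below refer to $\Delta$.

\emph{Step 1: merging clusters.}
We maintain a partition of $V$ into clusters.
Each cluster $A$ has a tree over $A$, a centre, which is the site of the root, and a stage $j(A)$ at which it is due.
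Its diameter is at most $\delta_{j(A)}$, and the height of its tree is at most $j(A)$.
At the start the clusters are the singletons, all due at stage $0$.

At stage $j=0,\dots,J$, put $\delta=\delta_j$ and $r_i=2\cdot3^i\delta$.
Let $R$ be the set of centres of the clusters due at this stage.
Repeat the following until $R$ is empty.
Put $R^+=\bigcup_{x\in R}\Ball(x,r_0)$ and $\omega_R=\omega(\cdot\cap R^+)$.
Take the \emph{least} $i\ge0$ for which some $o\in R$ satisfies
\[
\omega_R(\Ball(o,r_{i+1}))\le12^d\,\omega_R(\Ball(o,r_i)).
\]
Such an $i$ exists because $\Delta\le1$.
Merge the clusters with centres in $G=R\cap\Ball(o,2r_i)$ into a new cluster $A$, with centre $o$ and $j(A)=j+i+3$.
Its diameter is at most $4r_i+2\delta\le\delta_{j(A)}$.
Record
\[
w_A=\omega_R(\Ball(o,r_i)),\qquad W_A=R^+\cap\Ball(o,r_{i+1}),
\]
so that $\omega(W_A)\le12^dw_A$.
By \eqref{volume} and the minimality of $i$,
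\begin{equation}\label{growth}
\omega_R(\Ball(x,r_l))\ge(12^l\delta)^d,\qquad x\in R,\quad0\le l\le i.
\end{equation}
Now remove $G$ from $R$.
The new set $R^+$ is disjoint from $\Ball(o,r_i)$.
Hence the numbers $w_A$ of one stage sum to at most $1$, and over all merged clusters
\begin{equation}\label{sumw}
\sum_Aw_A\le J+1.
\end{equation}

\emph{Step 2: the tree of a merged cluster.}
Put $G_{-1}=G$.
For $0\le l\le i$, let $G_l$ be a maximal subset of $G_{l-1}$ which contains $o$ and has pairwise distances greater than $2r_l$.
Then $G_i=\{o\}$.
The balls $\Ball(x,r_l)$, $x\in G_l$, are disjoint and lie in $\Ball(o,r_{i+1})$.
So \eqref{growth} gives
\begin{equation}\label{net}
|G_l|^{1/d}\,\delta\le12^{1-l}w_A^{1/d},\qquad0\le l\le i.
\end{equation}
Create a node $(x,l)$ with site $x$ for each $x\in G_l$, $0\le l\le i$.
For $x\in G$, let $(x,-1)$ be the root of the old cluster with centre $x$.
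The parent of $(x,l-1)$ is $(x',l)$, where $x'$ is a point of $G_l$ nearest to $x$.
We say that this edge is in \emph{layer} $l$; its length is at most $2r_l=4\cdot3^l\delta$.
The tree of $A$ has height at most $j+i+1$.
This is at most $J+1$, since \eqref{growth} implies $12^i\delta_j\le1$.

After stage $J$, attach the roots of the remaining clusters to a new root with any site in $V$, and put these edges in layer $0$.
This defines $T$.
The remaining clusters have $\delta_{j(A)}>1$.
Thus the edges of layer $0$ are exactly the edges above the roots of clusters $A$, and they have length at most $4\delta_{j(A)}$.

\emph{Step 3: oscillation on a merged cluster.}
Let $\osc_Af=\max_Af-\min_Af$. We claim that
\begin{equation}\label{osc}
\big\langle(\osc_Af)^d\big\rangle\le Cw_A.
\end{equation}
For $x\in A$, let $E_x=\{z:\omega(U(x,z))\le\delta^d\}$.
Then $E_x\subset\Ball(x,\delta)\subset W_A$, because $x$ is within $\delta$ of $G$.
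If $z\in E_x$, then $U(x,z)\subset E_x$, and so $|f(x)-f(z)|^d\le\lambda(W_A)$.

Let $P\subset A$ be maximal such that the sets $E_y$, $y\in P$, are disjoint.
By \eqref{quantile}, $|P|\delta^d\le12^dw_A$.
For each $x\in A$, the set $E_x$ meets some $E_y$ with $y\in P$, whence $|f(x)-f(y)|\le2\lambda(W_A)^{1/d}$.
Each $y\in P$ is within $5\delta$ of a point $y'\in G_0$.
Let $M_l$ be the largest absolute increment of $f$ along an edge of layer $l$ created for $A$.
Then
\[
\max_{x\in A}|f(x)-f(o)|\le2\lambda(W_A)^{1/d}+\max_{y\in P}|f(y)-f(y')|+\sum_{l=1}^iM_l.
\]
Apply Minkowski's inequality for $\langle|\cdot|^d\rangle^{1/d}$, and bound each maximum of $d$-th powers by their sum.
By \eqref{net}, the result is at most
\[
24w_A^{1/d}+5\delta|P|^{1/d}+\sum_{l=1}^i4\cdot3^l\delta\,|G_{l-1}|^{1/d}
\le\Big(24+60+576\sum_{l\ge1}4^{-l}\Big)w_A^{1/d}.
\]
This proves \eqref{osc}.

\emph{Step 4: a cut set.}
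Given $f$, let $\Gamma$ consist of the roots of all clusters $A$ with $\osc_Af>1/2$, and of the lower ends of all edges of layer $l\ge0$ along which $f$ changes by more than $2^{-l-2}$.

Consider a path from $v'$ up to an ancestor $v$ which avoids $\Gamma$ except possibly at $v$.
Let $v''$ be the last root of a cluster on this path before $v$, and let $v''=v'$ if there is none.
Then $|f(v')-f(v'')|\le1/2$.
The edges between $v''$ and $v$ lie in distinct layers, so $|f(v'')-f(v)|\le\sum_{l\ge0}2^{-l-2}=1/2$.
Hence $\Gamma$ is a cut set.

We bound $\langle|\Gamma|\rangle$ by Markov's inequality.
By \eqref{osc}, the oscillations contribute at most $Cw_A$ for each merged cluster $A$.
By \eqref{net}, its edges in layers $l\ge1$ contribute at most
\[
\sum_{l=1}^i|G_{l-1}|(16\cdot6^l\delta)^d\le Cw_A\sum_{l\ge1}2^{-ld}.
\]
The edge of layer $0$ above a cluster $A$ contributes at most $(16\delta_{j(A)})^d$.
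For the initial singletons these terms sum to at most $16^dN\delta_0^d\le16^d$.
For a merged cluster, $\delta_{j(A)}^d\le27^dw_A$ by \eqref{growth}.
Now \eqref{sumw} yields $\langle|\Gamma|\rangle\le C(J+2)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

The first lemma reduces $\X$ to a finite set.
Its use of duality is close to the existence proof for stable lotteries in \cite{ChJiMuWa19}.

\begin{lemma}\label{l:quant}
For every integer $N\ge1$ there is a random Borel map $q\colon\X\to\X$, with finitely many realisations, each taking at most $N$ values, such that
\[
\EXP\int|f(x)-f(q(x))|^d\,\pi(dx)\le3^d\|\lambda\|/N
\]
whenever $f$ is controlled by $\lambda$.
\end{lemma}

\begin{proof}
Let $W_j$ consist of the first $j$ terms of a dense sequence which includes all atoms of $\pi$.
Put $O_{j,y}=\{x:\rho(x,y)<\rho(x,W_j)\}$.
Any $x,x'\in O_{j,y}$ satisfy $\rho(x,x')<\rho(x,W_j)+\rho(x',W_j)$.
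As $j\to\infty$, the set of pairs satisfying this inequality decreases to a subset of $\{(x,x):\pi(\{x\})=0\}$, which is $\pi\otimes\pi$-null.
So we can fix $j$ with $\pi(O_{j,y})\le1/N$ for all $y$.
Let $q_0(x)$ be the first nearest point to $x$ in $W_j$.
By Fubini's theorem,
\[
\int|f-f\circ q_0|^d\,d\pi\le\int\pi(O_{j,y})\,\lambda(dy)\le\|\lambda\|/N.
\]
For any prior as in Section~\ref{s:tree}, a maximal subset of $W_j$ with pairwise $\Delta$-distances greater than $2N^{-1/d}$ has at most $N$ points, by \eqref{volume}.
Thus some map $q_1\colon W_j\to W_j$ with at most $N$ values satisfies
\[
\Big\langle\int|f\circ q_0-f\circ q_1\circ q_0|^d\,d\pi\Big\rangle\le2^d/N.
\]
By the minimax argument, there is a random $q_1$ for which the integral has expectation at most $2^d\|\lambda\|/N$ for every pair $(f,\lambda)$.
Take $q=q_1\circ q_0$ and use Minkowski's inequality.
\end{proof}

The second lemma brings in the margin condition. For $0<s\le1$, put
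\[
F_s=4\max\{-1,\min\{m/s,1\}\},\qquad K(s)=\int\max\{|m|,s\}^{-d}\,d\mu.
\]

\begin{lemma}\label{l:clip}
Under \eqref{Lip}, $F_s$ is controlled by a measure of mass $(16c_0)^dK(s)$.
Always $1\le K(s)\le s^{-d}$, and under \eqref{margin}, $K(s)\le Cs^{\gamma-d}$.
\end{lemma}

\begin{proof}
Fix $x,z$. Put $b=\max\{|m(x)|,s\}$ and $e_0=\min\{b,|m(x)-m(z)|\}$.
Then
\[
|F_s(x)-F_s(z)|\le8e_0/b.
\]
This is clear if $b=s$ or $e_0=b$.
Otherwise we may suppose that $m(x)=b>s$ and $m(z)>0$, and the left side is $4(1-m(z)/s)_+\le4(1-m(z)/b)_+$.

On the ball $E=\{y:\mu(U(x,y))\le(b/c_0)^d\}$ we have $|m|\le2b$.
The balls $E$ and $U(x,z)$ are nested, so \eqref{quantile} and \eqref{Lip} give $\mu(E\cap U(x,z))\ge(e_0/c_0)^d$.
Therefore
\[
(8e_0/b)^d\le(16c_0)^d\int_{U(x,z)}\max\{|m|,s\}^{-d}\,d\mu.
\]
The bound under \eqref{margin} follows by splitting the integral $K(s)$ at the levels $|m|=2^js$, $j\ge0$, since $\gamma<d$.
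\end{proof}

We next describe the reports.
Let $S$ be a tree and let $a$ be a Borel map from $\X$ to its nodes.
Let $A_v$ be the set of $x$ for which $a(x)$ is $v$ or a descendant of $v$.
To each depth of $S$ assign its own group of $n_0$ data holders.
A member $i$ of the group releases, for all nodes $v$ of that depth,
\begin{equation}\label{mech}
Z_{i,v}=Y_i\IND_{\{X_i\in A_v\}}+\sigma_Z\epsilon_{i,v},\qquad\sigma_Z=2\sqrt2/\alpha,
\end{equation}
where the $\epsilon_{i,v}$ are independent centred Laplace variables of variance one.
Sets $A_v$ of equal depth are disjoint, so the vector to be perturbed has $\ell_1$-sensitivity at most $2$, and \eqref{mech} is $\alpha$-LDP.

Let $\widetilde\nu_v$ be the group average of the $Z_{i,v}$, and $\nu_v=\int_{A_v}m\,d\mu$.
If $|b_v|\le2$ for all $v$ and at most $r$ of the $b_v$ are non-zero, then $\sum_vb_v(\widetilde\nu_v-\nu_v)$ is a sum of at most $2rn_0$ independent centred variables.
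Each of them is either bounded by $4/n_0$ or Laplace with scale at most $4/(\alpha n_0)$.
Bernstein's inequality gives an absolute constant $C_1\ge1$ such that, for $y>0$,
\begin{equation}\label{bern}
\PROB\Big\{\Big|\sum_vb_v(\widetilde\nu_v-\nu_v)\Big|>\dev(r,y)\Big\}\le2e^{-y},
\quad
\dev(r,y)=\frac{C_1}\alpha\Big(\sqrt{\frac{ry}{n_0}}+\frac y{n_0}\Big).
\end{equation}

Define the \emph{approximation error} of $a$ by
\[
I_t(a)=\int|m(x)|\,\IND_{\{g^*(x)m(a(x))<t\}}\,\mu(dx).
\]
The third lemma bounds the \emph{estimation error}.
It uses Theorem~\ref{t:tree} a second time, to produce a short list of candidate classifiers.

\begin{lemma}\label{l:select}
Assume \eqref{Lip}, and let $S$ have at most $n$ distinct sites.
From the reports \eqref{mech} one can compute a classifier $g_n$ such that, for all $0<t\le1$,
\[
\EXP\{L(g_n)\}-L^*\le I_t(a)+\frac C\alpha\Big(\log n\sqrt{\frac{(1+\cut_S(F_t))K(t)}{n_0}}+\frac{K(t)\log^2n}{n_0}\Big).
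\]
\end{lemma}

\begin{proof}
Let $V'$ be the set of sites of $S$.
Draw a tree $T'$ over $V'$ from Theorem~\ref{t:tree} with $N=n$, independently of the reports.
It has $|T'|\le Cn\log n$ nodes.
A \emph{pattern} $\tau$ is a set $\Gamma_\tau$ of nodes of $T'$, including the root, with a label in $\{-1,0,1\}$ on each of them.
It gives each point of $V'$ the label of the first node of $\Gamma_\tau$ on the path from its leaf to the root.

Among the $\pm1$-valued functions on the nodes of $S$ which agree with all non-zero labels of their sites, let $g_\tau$ have the fewest sign changes along edges of $S$.
Let $r_\tau$ be one plus this number.
Telescoping from the root, we can write $g_\tau\circ a=\sum_vb_{\tau,v}\IND_{A_v}$ with $r_\tau$ non-zero coefficients, all bounded by $2$.
Put $y_\tau=|\Gamma_\tau|\log(3n|T'|)$, so that $\sum_\tau e^{-y_\tau}\le\sum_{j\ge1}n^{-j}\le2/n$.
Let $g_n=g_{\widehat\tau}\circ a$, where $\widehat\tau$ maximises
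\[
\sum_vb_{\tau,v}\widetilde\nu_v-\dev(r_\tau,y_\tau).
\]
We have $\sum_vb_{\tau,v}\nu_v=1-2L(g_\tau\circ a)$.
By \eqref{bern} and the union bound, with probability at least $1-4/n$,
\begin{equation}\label{oracle}
L(g_n)\le L(g_\tau\circ a)+\dev(r_\tau,y_\tau)\qquad\text{for all }\tau.
\end{equation}

Choose $\Gamma_\tau$ to be a smallest cut set for $F_t$ in $T'$, together with the root.
Label its node $v$ by $\sign F_t(v)$ if $|F_t(v)|\ge3$, and by $0$ otherwise.
Every site with $|m|\ge t$ then gets the label $\sign m$.
Hence $L(g_\tau\circ a)-L^*\le I_t(a)$.

Conversely, at a site with a non-zero label, $F_t$ has the sign of the label and $|F_t|\ge2$.
Take a smallest cut set for $F_t$ in $S$ and add the root.
Give each node of $S$ the sign of $F_t$ at the first node of this set on its path to the root.
This function agrees with all non-zero labels and has at most $\cut_S(F_t)$ sign changes.
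So $r_\tau\le1+\cut_S(F_t)$.
Finally, $\EXP\{y_\tau\}\le CK(t)\log^2n$ by Theorem~\ref{t:tree} and Lemma~\ref{l:clip}.
Insert these bounds in \eqref{oracle} and use Jensen's inequality.
The term $4/n$ is absorbed because $K(t)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
We may assume that $n$ exceeds a constant and, in (a)--(c), that $\ell^2\le n$; otherwise the claims are trivial or void.
Put $d'=d$ in (b) and $d'=d-\gamma$ in the other parts.
Then $d'\ge1$ and $K(s)\le Cs^{-d'}$.
Let $1/n\le t\le1$.

\emph{The first half of the sample.}
Draw $q$ from Lemma~\ref{l:quant} with $N=\lceil(Bn)^d\rceil$.
Since $m/c_0$ is controlled by $\mu$, \eqref{dom} gives
\begin{equation}\label{qerr}
\EXP\int|m-m\circ q|\,d\mu\le3c_0BN^{-1/d}\le3c_0/n.
\end{equation}
Given $q$, draw a tree $T$ over $q(\X)$ from Theorem~\ref{t:tree}.
It has at most $D\le C\ell$ levels.
Identify $q(x)$ with its leaf, define the sets $A_v$ from $T$ and $q$, and put $n_0=\lfloor n/(2D)\rfloor$.
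The first $Dn_0$ data holders use \eqref{mech} with $Y_i$ replaced by $1$, which yields estimates $\widetilde\mu_v$ of $\mu(A_v)$.
Put
\[
\eta=\dev(1,\log(2DNn))\le C\ell/\sqrt{n\alpha^2}.
\]
By \eqref{bern}, the event $\Omega$ that $|\widetilde\mu_v-\mu(A_v)|\le\eta$ for all $v$ has probability at least $1-1/n$.

Call the root \emph{heavy}, and call another node $v$ heavy if its parent is heavy and $\widetilde\mu_v>2\eta$.
Let $H$ be the subtree of heavy nodes, and let $a(x)$ be the deepest heavy node $v$ with $x\in A_v$.
On $\Omega$, nodes outside $H$ have $\mu(A_v)\le3\eta$, and non-root nodes in $H$ have $\mu(A_v)>\eta$.
In particular $|H|\le1+D/\eta\le1+Dn_0\le n$ on $\Omega$.
If $|H|>n$, we output a constant classifier.

\emph{The approximation error.}
The points with $|m(x)|\le4t$ or $|m(x)-m(q(x))|>|m(x)|/2$ contribute at most
\[
c^*(4t)^{1+\gamma}+2\int|m-m\circ q|\,d\mu
\]
to $I_t(a)$.
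For any other $x$ there is $s\in\{2t,4t,\dots\}$, $s\le1$, with $s\le g^*(x)m(q(x))<2s$.
Then $|m(x)|\le4s$ and $F_s(q(x))=4g^*(x)$.
Fix a smallest cut set for $F_s$ in $T$.
If the path from $q(x)$ to $a(x)$, with $a(x)$ excluded, avoids it, then $g^*(x)F_s(a(x))\ge3$.
This gives $g^*(x)m(a(x))\ge3s/4\ge t$, and $x$ contributes nothing.
Otherwise $x\in A_v$ for a node $v\notin H$ of the cut set.
On $\Omega$, such points contribute at most $4s\cdot3\eta\cut_T(F_s)$.
There are at most $\log_2n$ values of $s$, and $s\,\EXP\{\cut_T(F_s)\}\le C\ell s^{1-d'}\le C\ell t^{1-d'}$.
Together with \eqref{qerr}, this shows
\begin{equation}\label{approx}
\EXP\{I_t(a)\}\le C\Big(t^{1+\gamma}+t^{1-d'}\frac{\ell^2\log n}{\sqrt{n\alpha^2}}+\frac1n\Big).
\end{equation}

\emph{Parts (a) and (b).}
Another $Dn_0$ data holders use \eqref{mech} on $T$.
All kernels depend on $q$ and $T$ only, so the procedure is non-interactive.
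For $v\in H$, the set $A_v$ defined from $H$ and $a$ is the same as that defined from $T$ and $q$.
Given $q$, $T$ and the first half of the reports, we may therefore apply Lemma~\ref{l:select} with $S=H$.
We have $\cut_H(F_t)\le\cut_T(F_t)$, whose expectation is at most $C\ell t^{-d'}$, and $n_0\ge cn/\ell$.
With \eqref{approx} we get
\[
\EXP\{L(g_n)\}-L^*\le C\Big(t^{1+\gamma}+t^{-d'}\frac{\ell\log n}{\sqrt{n\alpha^2}}\,(1+t\ell)\Big).
\]
Take $t=(\ell\log n/\sqrt{n\alpha^2})^{1/(d+1)}$ for (a), and $t=j^{-1/d}$ for (b).
In both cases the assumptions give $1/n\le t\le1/\ell$, and the claims follow.

\emph{Part (c).}
After the first half has reported, draw a tree $S$ over the sites of $H$ from Theorem~\ref{t:tree} with $N=n$.
Send $x$ to the leaf of $S$ which has the site of $a(x)$.
This does not change $I_t(a)$.
The second half uses \eqref{mech} on $S$, in groups of size at least $cn/\log n$.
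Since $\EXP\{\cut_S(F_t)\}\le CK(t)\log n$, Lemma~\ref{l:select} gives
\begin{equation}\label{second}
\EXP\{L(g_n)\}-L^*\le\EXP\{I_t(a)\}+Ct^{\gamma-d}\frac{\log^2n}{\sqrt{n\alpha^2}}.
\end{equation}
Take $t=(\log^2n/\sqrt{n\alpha^2})^{1/(d+1)}$.
The assumption gives $t\ell^2\le\log n$, hence $t\le1$, and \eqref{approx} and \eqref{second} yield the bound $Ct^{1+\gamma}$.

\emph{Part (d).}
Take the same $t$.
We may assume $t\le1$ and, discarding prototypes, $k\le n$.
Draw $S$ over the set of prototypes, and let $a(x)$ be the leaf of the prototype nearest to $x$.
The mechanism \eqref{mech} on $S$ is non-interactive, and \eqref{second} holds again.
By \eqref{Lip} and \eqref{quantile}, $\PROB\{|m(x)-m(a(x))|>s\}\le\exp(-k(s/c_0)^d)$ for $0<s\le1$.
Therefore
\[
\EXP\{I_t(a)\}\le c^*(2t)^{1+\gamma}+\int|m|\,e^{-k(|m|/(2c_0))^d}\,d\mu
\le C\big(t^{1+\gamma}+k^{-\frac{1+\gamma}d}\big).
\]
In the last step we split the integral at the levels $|m|=2^jk^{-1/d}$, $j\ge0$, and used \eqref{margin}.
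\end{proof}

\subsection{Proof of Theorem \ref{t:support}}

\begin{proof}
For $a\in\mathbb F_p$, put $v_a=(1,a,a^2,a^3,a^4)$.
A \emph{line} is a set $x+\mathbb F_pv_a\subset\mathbb F_p^5$.
Two distinct points have distance $\rho_0=1$ if they lie on a common line, and $\rho_0=2$ otherwise.
Let $\X=\mathbb F_p^5\times[0,1]$, with
\[
\rho((x,u),(x',u'))=\rho_0(x,x')+|u-u'|/2,
\]
and let $\pi$ be uniform.
Draw two lines $l_{+1},l_{-1}$ independently, each with uniform $x$ and $a$.
Under $P_l$, let $Y$ be a uniform sign and let $X$ be uniform on $l_Y\times[0,1]$.
Then \eqref{dom} holds, and all distances to $X$ have continuous distribution functions.
The average $P_0$ of the $P_l$ makes $X\sim\pi$ independent of $Y$.

Call the pair of lines \emph{good} if $\rho_0=2$ between any point of one and any point of the other.
At most $p^2$ points are within $\rho_0$-distance $1$ of a given point.
So the pair is good with probability at least $1-p^2\cdot p^2/p^5=1-1/p$.
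For a good pair, $m=\pm1$ on the support, $L^*=0$, and \eqref{margin} holds.
If $x,z$ are in the support and $m(x)\ne m(z)$, then $\mu(U(x,z))\ge1/2$.
Since $c_0\ge4$, \eqref{Lip} holds on the support.

Averaging a function on $\mathbb F_p^5$ along direction $v_a$ keeps exactly the Fourier coefficients at frequencies $\xi$ with $\xi\cdot v_a=0$.
For $\xi\ne0$, this equation has at most four solutions $a$.
Parseval's identity thus gives, for bounded $f$ on $\X\times\{\pm1\}$,
\[
\EXP\Big\{\Big(\int f\,dP_l-\int f\,dP_0\Big)^2\Big\}\le\frac4p\|f\|_\infty^2.
\]
Let $\mathbf P_l$ and $\mathbf P_0$ be the joint laws of the public randomness and the reports.
Apply the chain rule to $\mathrm{KL}(\mathbf P_0,\mathbf P_l)$, noting that under $\mathbf P_0$ the past is independent of the lines.
By \eqref{KL} and the last display, with $f=\varphi_i(z\mid\cdot)-1$ and $\|f\|_\infty\le2\alpha$,
\[
\EXP\{\mathrm{KL}(\mathbf P_0,\mathbf P_l)\}\le16e\,n\alpha^2/p\le1/32.
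\]
By Pinsker's inequality, the total variation distance is on average at most $1/8$.

Under $\mathbf P_0$ the classifier is independent of the lines, so its error probability with respect to $P_l$ has mean $1/2$.
Under $\mathbf P_l$ this mean is therefore at least $3/8$.
Pairs which are not good contribute at most $1/p\le1/8$ to it.
Hence $\EXP\{L(g_n)\}\ge1/4$ for some good pair.
\end{proof}

\end{document}
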